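# Stability alone does not give fast rates with high probability in exp-concave learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a bounded, exp-concave, strongly convex loss on the unit disc for which empirical risk minimization (ERM) is unique and leave-one-out stable on every sample of every size. Its expected excess risk is therefore at most $32/n$ under every distribution. Under one fixed distribution, its excess risk is nevertheless at least $1/2$ with probability $\Omega(1/n)$, and almost surely for infinitely many $n$. Thus the stability behind the known $O(d/n)$ in-expectation bounds gives nothing beyond Markov's inequality, which answers a question of Mehta (2017). We also determine the worst-case deviations of stable ERM, up to absolute constants, for bounded least squares and for losses with a large Lipschitz constant. Finally, we show that the multiplicative $\log(1/\delta)$ in Mehta's guarantee for confidence-boosted ERM cannot be improved.

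## 1 Introduction

A learner receives $n$ independent draws from an unknown distribution $P$ on a set $\mathcal Z$. It must choose a point $f$ in a convex set $\mathcal F\subset\mathbb R^d$ whose risk $\mathsf E_{Z\sim P}[\ell(f,Z)]$ is nearly minimal. For bounded exp-concave losses, under additional regularity, Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018) proved that ERM, lightly penalized or not, has expected excess risk $O(d/n)$. Both proofs establish the same deterministic property: on any sample, the total leave-one-out loss exceeds the total training loss by at most some $\kappa=O(d)$. We call this property $\kappa$-stability.

Markov's inequality turns $\kappa$-stability into an excess risk bound of $\kappa/(\delta n)$ at confidence $1-\delta$. Mehta (2017) improved this to $O(\kappa\log(1/\delta)/n)$ with ConfidenceBoost, which runs ERM on about $\log(1/\delta)$ disjoint blocks and selects one output using fresh data. He asked whether the need for this step is a limitation of stability arguments, or whether a better argument would handle ERM directly. There is good reason to hope for the latter. ERM solves a convex program, its excess risk is nonnegative, and exp-concavity provides a Bernstein condition under every distribution.

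We show that the limitation is real. Already for $d=2$, a $\kappa$-stable ERM can have excess risk of order $\min\{1,\kappa/(\delta n)\}$ with probability $\delta$. The minimizer is unique on every sample, so tie-breaking plays no role. Stability also fails to combine with the known dimension-based bounds: in both settings of Theorem 2, the worst case is of the order of the smaller of the Markov bound and the dimension-based bound.

Section 2 reviews earlier work, and Section 3 gives the definitions and the upper bounds that we will match. Section 4 develops the construction. Section 5 derives the tight rates and their consequences for ConfidenceBoost and for uniform stability. Section 6 presents one problem and one distribution that are bad at all large sample sizes.

## 2 A history of stability and deviations

Uniform stability (Bousquet and Elisseeff, 2002) does give high probability bounds. For bounded losses under a Bernstein condition, an ERM with uniform stability $\beta$ has excess risk $O((\beta\log n+1/n)\log(1/\delta))$ (Klochkov and Zhivotovskiy, 2021). Dewasurendra (2026) gives lower bounds on the tail of the generalization gap of uniformly stable algorithms. Exp-concave ERM need not be uniformly stable at any useful rate, however, and its known deviation bounds use covering numbers (Mehta, 2017; Puchkin and Zhivotovskiy, 2023).

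For solutions of convex programs, good average behavior often comes with good tails. In scenario optimization and stable sample compression, the quantity that bounds the leave-one-out error also gives an exponential tail (Campi and Garatti, 2008; Bousquet et al., 2020). In the Gaussian sequence model, the error of least squares over a closed convex set concentrates (Chatterjee, 2014).

Known separations between expectation and deviation have other causes. The progressive mixture rule (Audibert, 2008) and the Forster–Warmuth estimator (Mourtada et al., 2021) are improper, so negative excess risk can cancel positive excess risk. The closest work to ours is by Aden-Ali et al. (2023), who showed that Markov's inequality can be tight for the one-inclusion graph algorithm in binary classification. They design the learner, by choosing a bad orientation among many valid ones. Here the learner is prescribed, and only a convex loss can be designed. The loss must keep ERM stable at all sample sizes, including very large ones, where empirical distributions are nearly dense in the simplex.

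We borrow three ideas.

- Aden-Ali et al. use Varshamov–Tenengolts codes to keep the bad samples apart. We use a similar checksum, as in Graham and Sloane (1980).
- Feldman (2016) placed convex penalties on small caps of a ball to make some ERM fail, even in the plane.
- Encoding the sample in the learner's output appears in lower bounds for gradient methods (Schliserman et al., 2025).

In the last two works the learner already fails in expectation. Table 1 summarizes our rates.

| Setting (ERM is $\kappa$-stable) | Upper bound at confidence $1-\delta$ | Lower bound |
|---|---|---|
| ERM, any $d\ge2$ | $\kappa/(\delta n)$ | **matching** |
| ERM, $L$-Lipschitz loss, $L\ge n^{20}$ | $\min\{\kappa/\delta,\ d\log L+\log(1/\delta)\}/n$ | **matching** |
| ERM, bounded least squares | $\min\{\kappa/\delta,\ d+\log(1/\delta)\}/n$ | **matching** |
| ConfidenceBoost applied to ERM | $\kappa\log(1/\delta)/n$ | **matching** |

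*Table 1: Worst-case excess risk, up to constants and truncated at 1. Bold entries are new.*

## 3 Stability and the known upper bounds

We consider only problems in which every nonempty sample $S$ has exactly one empirical risk minimizer $\hat f_S$ and every distribution has a risk minimizer $f^*$. Write $\mathcal E(f)=\mathsf E[\ell(f,Z)-\ell(f^*,Z)]$ for the excess risk. Let $\hat f_n$ denote ERM on the first $n$ points of an i.i.d. sequence, and let $S\setminus i$ denote $S$ without its $i$th point. Norms are Euclidean.

**Definition 1 (Stability).** ERM is *$\kappa$-stable* if, for every $m\ge2$ and every $S=(z_1,\dots,z_m)\in\mathcal Z^m$,
$$\sum_{i=1}^m\bigl(\ell(\hat f_{S\setminus i},z_i)-\ell(\hat f_S,z_i)\bigr)\le\kappa .$$
It has *uniform stability $\beta$ at size $m$* if $|\ell(\hat f_{S\setminus i},z)-\ell(\hat f_S,z)|\le\beta$ for all $S\in\mathcal Z^m$, all $i$ and all $z$.

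Apply the first inequality to $n+1$ i.i.d. points and take expectations. Since the training loss of ERM is at most that of $f^*$, every $P$ satisfies
$$\mathsf E[\mathcal E(\hat f_n)]\le\frac{\kappa}{n+1},\qquad\text{and hence}\qquad\Pr\Bigl(\mathcal E(\hat f_n)>\frac{\kappa}{\delta n}\Bigr)\le\delta. \tag{1}$$

Two other upper bounds make no use of stability. Suppose that $\mathcal F$ has diameter $R$ and that the loss is $\eta$-exp-concave, $L$-Lipschitz and $[0,B]$-valued. For $n\ge5$, Theorem 1 of Mehta (2017) gives, with probability at least $1-\delta$,
$$\mathcal E(\hat f_n)\le\frac1n\Bigl(8\max\{B,1/\eta\}\bigl(d\log(16LRn)+\log(1/\delta)\bigr)+1\Bigr). \tag{2}$$

By *bounded least squares* we mean a compact convex $\mathcal F\subset\mathbb R^d$, a set $\mathcal Z$ of pairs $(x,y)$ with $\|x\|\le1$, and the loss $(\langle f,x\rangle-y)^2$, where always $|\langle f,x\rangle-y|\le3$. Here the main theorem of Puchkin and Zhivotovskiy (2023) gives, with probability at least $1-\delta$ and for an absolute constant $C$,
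$$\mathcal E(\hat f_n)\le C\,\frac{d+\log(1/\delta)}{n}. \tag{3}$$

## 4 Setting traps for ERM

We start from mean estimation over a ball, arranged so that ERM always lands on the boundary. If the outcomes are in general position, the landing point identifies the sample. Near certain landing points we add a loss that is charged only to outcomes missing from the corresponding sample. On that sample, ERM does not see the added loss.

**Definition 2 (Trap system).** A *trap system* consists of a map $a$ from $\mathcal Z$ to the closed unit ball of $\mathbb R^{d-1}$ and a countable family of *traps* $t=(c,r,V)$. Each trap has a center $c$ in that ball, a radius $r\in(0,1]$ and a *target set* $V\subset\mathcal Z$. Distinct traps satisfy $\|c-c'\|\ge r+r'$.

Let $\bar a_S$ be the average of $a$ over a sample $S$. We say that $S$ *enters* $t$ if $\|\bar a_S-c\|<r$. The system is *$k$-sparse* if, for every $S$ of size at least 2, the traps entered by the samples $S\setminus i$ have at most $k$ distinct target sets.

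Let $\mathcal F$ be the closed unit ball of $\mathbb R^d$, and let $\sigma(b)=(b,1)/\sqrt{1+\|b\|^2}$ be the projection of $(b,1)$ onto $\mathcal F$. For a trap $t=(c,r,V)$, put
$$h_t(f)=\max\Bigl\{0,\ 1-\frac{8}{r^2}\bigl(1-\langle f,\sigma(c)\rangle\bigr)\Bigr\}\in[0,1].$$
We call $\{f\in\mathcal F:h_t(f)>0\}$ the *cap* of $t$. Given a height $\gamma\in(0,1]$, define
$$\ell(f,z)=\|f-(a(z),1)\|^2+\gamma\sup_{t=(c,r,V):\,z\in V}h_t(f)^2, \tag{4}$$
where an empty supremum is zero. The next two lemmas are proved in Appendix A.

**Lemma 1.** *The caps are pairwise disjoint. As a function of $f$, the loss (4) is $[0,7]$-valued, $\frac1{14}$-exp-concave, strongly convex and lower semicontinuous, and $\sqrt{1+\ell}$ is strictly convex. In particular, $\hat f_S$ and $f^*$ exist and are unique. If all radii equal $r\le1/3$, the loss is $17/r^2$-Lipschitz.*

**Lemma 2.** *Let $t=(c,r,V)$ be a trap, and let $r_{\max}$ be the supremum of all radii.*

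*(a) If $h_t(\hat f_S)>0$, then $S$ enters $t$.*

*(b) If $\|\bar a_S-c\|\le r/8$ and no point of $S$ lies in $V$, then $\mathcal E(\hat f_S)\ge\frac78\gamma P(V)-r_{\max}^2$ for every $P$.*

The key fact is that the stability constant depends on the sparsity of the system, and not on the number of traps or their steepness. The proof uses a sample-dependent norm, in the spirit of Koren and Levy (2015).

**Lemma 3 (Sparse to stable).** *If the system is $k$-sparse, then ERM is $(24+4\gamma(k+1))$-stable. It also has uniform stability $2\gamma+32/m$ at every size $m\ge2$.*

*Proof.* Fix $S=(z_1,\dots,z_m)$. For each distinct target set $V$, let $h_V$ be the supremum of $h_t$ over the traps with target set $V$, and let $m_V$ count the indices $i$ with $z_i\in V$. Each $h_V$ is convex and $[0,1]$-valued. Because the caps are disjoint, the second term of (4) equals $\gamma\sum_{V\ni z}h_V(f)^2$. The total loss on $S$ is therefore
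$$J(f)=m\|f-(\bar a_S,1)\|^2+\gamma\sum_Vm_Vh_V(f)^2+\text{const}. \tag{5}$$

Write $f=\hat f_S$, $f_i=\hat f_{S\setminus i}$ and $\Delta_i=\ell(f_i,z_i)-\ell(f,z_i)$, and set
$$Q_i=m\|f_i-f\|^2+\gamma\sum_Vm_V\bigl(h_V(f_i)-h_V(f)\bigr)^2 .$$
For $\lambda\in(0,1)$, every nonnegative convex $h$ satisfies
$$h((1-\lambda)f+\lambda f_i)^2\le(1-\lambda)h(f)^2+\lambda h(f_i)^2-\lambda(1-\lambda)\bigl(h(f_i)-h(f)\bigr)^2 .$$
Together with the corresponding identity for the quadratic term, this gives
$$J(f)\le J((1-\lambda)f+\lambda f_i)\le(1-\lambda)J(f)+\lambda J(f_i)-\lambda(1-\lambda)Q_i.$$
Rearrange, divide by $\lambda$ and let $\lambda\to0$. Using also the optimality of $f_i$ on $S\setminus i$, we obtain
$$Q_i\le J(f_i)-J(f)\le\Delta_i. \tag{6}$$

Let $T$ be the family of target sets of the traps entered by $S$ or by some $S\setminus i$. A sample enters at most one trap, so $|T|\le k+1$. By Lemma 2(a), every $h_V$ with $V\notin T$ vanishes at $f$ and at all the $f_i$. The first term of (4) is Lipschitz with constant $2(1+\sqrt2)\le\sqrt{24}$. By the Cauchy–Schwarz inequality,
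$$\Delta_i\le\sqrt{24}\,\|f_i-f\|+2\gamma\sum_{V\in T,\,V\ni z_i}|h_V(f_i)-h_V(f)|\le\sqrt{Q_i}\,\Bigl(\frac{24}m+\sum_{V\in T,\,V\ni z_i}\frac{4\gamma}{m_V}\Bigr)^{1/2}.$$
By (6), $\Delta_i$ is at most the expression in the last parentheses. Summing over $i$ gives $\sum_i\Delta_i\le24+4\gamma|T|$.

For uniform stability, let $x=\|f_i-f\|$. Every $z$ satisfies $|\ell(f_i,z)-\ell(f,z)|\le5x+\gamma$. Then (6) gives $mx^2\le5x+\gamma$, so $x\le5/m+\sqrt{\gamma/m}$. Hence $5x+\gamma\le2\gamma+32/m$. ∎

## 5 Tight deviation bounds for stable ERM

We now need a sparse system that catches a random sample with substantial probability. For a sample $S$ of size $m+1$,
$$\bar a_{S\setminus i}-\bar a_{S\setminus j}=\frac{a(z_j)-a(z_i)}m. \tag{7}$$
It therefore suffices to keep differences of centers away from vectors of this form, for every $m$.

**Choosing the traps.** Fix a prime $p\le n$ and let $\mathcal Z=\mathbb Z_p$. Let $P$ give mass $1/(4n)$ to each nonzero outcome and the remaining mass to $0$. Let $W\subset\mathbb Z_{\ge0}^{p}$ be the set of count vectors of samples of size $n$ with at most $(p-1)/2$ nonzero points. Then $|W|\le2^{3(p-1)/2}\le3^p$. For $w\in W$, define
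$$\chi(w)=\sum_zzw_z\bmod p,\qquad c_w=\frac1n\sum_zw_za(z),\qquad V_w=\{z\ne0:w_z=0\}.$$

Distinct $w,w'\in W$ with the same checksum $\chi$ differ in at least three coordinates. Indeed, they have the same total, so otherwise $w-w'=j(e_y-e_{y'})$ for some $y\ne y'$. One of $y,y'$ is nonzero, which forces $0<|j|<p$. Then $j(y-y')\not\equiv0\pmod p$, a contradiction.

This property lets us choose $a$ at random, as shown in Appendix A.

**Lemma 4.** *Let $d\ge2$, $\rho=n^{-1}3^{-(2p+1)/(d-1)}$ and $r=\rho^2/(8p^2)$. There is a map $a$ such that, for all distinct $w,w'\in W$:*

*(a) $\|c_w-c_{w'}\|\ge\rho$;*

*(b) if $\chi(w)=\chi(w')$, then $\|c_w-c_{w'}-(a(z)-a(z'))/m\|\ge2r$ for all $z,z'$ and all integers $m\ge1$.*

**Analysis.** A random sample of size $n$ has $(p-1)/4$ nonzero points on average, so its count vector lies in $W$ with probability at least $1/2$. For any $1\le k\le p$, we can thus choose $k$ residues such that, with probability at least $k/(2p)$, the count vector lies in $W$ and its checksum is one of them. Install the trap $(c_w,r,V_w)$ for each such count vector $w$.

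By Lemma 4(a), this is a trap system. By (7) and Lemma 4(b), the leave-one-out subsamples of any sample enter at most one trap per residue. The system is therefore $k$-sparse.

If the sample has the count vector $w$ of an installed trap, then Lemma 2(b) applies, with $P(V_w)\ge(p-1)/(8n)\ge p/(16n)$. Since $r\le1/(32n^2)$, the excess risk is at least $\gamma p/(20n)$ whenever $\gamma\ge1/n$. Finally, the Lipschitz constant is at most
$$17/r^2=1088\,p^4n^4\,3^{4(2p+1)/(d-1)}\le n^{19}e^{22p/d}.$$
Together with Lemma 3, this proves the following.

**Theorem 1.** *Let $d\ge2$, let $p\le n$ be prime, let $k\in\{1,\dots,p\}$, and let $1/n\le\gamma\le1$. There is a loss of the form (4), with $p$ outcomes and Lipschitz constant at most $n^{19}e^{22p/d}$, for which ERM is $(24+4\gamma(k+1))$-stable and, under some distribution,*
$$\Pr\Bigl(\mathcal E(\hat f_n)\ge\frac{\gamma p}{20n}\Bigr)\ge\frac k{2p}.$$

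The large Lipschitz constant can be traded for dimension, because each of our problems has an exact copy in least squares regression.

**Lemma 5 (Least squares copy).** *For a loss of the form (4), let $g_f(z)=\sqrt{1+\ell(f,z)}\in[1,3]$, and let $\mathcal G$ be the convex hull of $\{g_f:f\in\mathcal F\}$. Under the squared loss $g(z)^2$, the unique ERM over $\mathcal G$ on a sample $S$ is $g_{\hat f_S}$. It has the same stability and the same excess risk as $\hat f_S$.*

*Proof.* Let $g=\sum_j\lambda_jg_{f_j}$ be a convex combination with positive weights, and let $\bar f=\sum_j\lambda_jf_j$. Unless all the $f_j$ coincide, the strict convexity in Lemma 1 gives $g(z)>g_{\bar f}(z)>0$ for every $z$. So both the empirical risk and the risk over $\mathcal G$ are minimized only by functions $g_f$. The loss of $g_f$ is $1+\ell(f,z)$. ∎

For a family of problems, define the *worst-case quantile* as the infimum of all $\varepsilon$ such that $\Pr(\mathcal E(\hat f_n)>\varepsilon)\le\delta$ for every problem in the family and every $P$.

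**Theorem 2.** *Let $d\ge2$, $n\ge5$, $\kappa\ge32$ and $0<\delta<1/2$. The following hold up to absolute constant factors.*

*(a) Let $L\ge n^{20}$. Consider the problems on the unit ball of $\mathbb R^d$ with a $[0,7]$-valued, $\frac1{14}$-exp-concave, $L$-Lipschitz loss and $\kappa$-stable ERM. Their worst-case quantile is*
$$\min\Bigl\{1,\ \frac{\kappa}{\delta n},\ \frac{d\log L+\log(1/\delta)}n\Bigr\}.$$

*(b) For bounded least squares problems in $\mathbb R^d$ with $\kappa$-stable ERM, the worst-case quantile is*
$$\min\Bigl\{1,\ \frac{\kappa}{\delta n},\ \frac{d+\log(1/\delta)}n\Bigr\}.$$

The upper bounds are (1)–(3). The lower bounds are derived from Theorem 1 in Appendix A. Taking $L$ large in part (a) shows that Markov's inequality is tight in every dimension $d\ge2$.

We turn to ConfidenceBoost, which runs ERM on $K$ independent blocks of size $n_{\mathrm I}$ and returns one of the $K$ candidates. With $K=\lceil\log(2/\delta)\rceil$, Theorem 2 of Mehta (2017) bounds its excess risk on our problems by $O(\kappa\log(1/\delta)/n)$. Neither fewer blocks nor a better selection rule can improve this.

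**Corollary 1.** *Let $\kappa\ge32$, $1\le K<\log_2(1/\delta)$ and $5\le n_{\mathrm I}\le n/K$. There are a planar loss of the form (4) with $\kappa$-stable ERM and a distribution under which, with probability greater than $\delta$, all $K$ candidates have excess risk at least*
$$c\min\Bigl\{1,\frac{\kappa K\delta^{-1/K}}n\Bigr\}\ \ge\ c\min\Bigl\{1,\frac{\kappa\log(1/\delta)}n\Bigr\},$$
*where $c>0$ is an absolute constant.*

*Proof.* Use the example from the proof of Theorem 2(a) with $d=2$, sample size $n_{\mathrm I}$, failure probability $\delta^{1/K}<1/2$ and sufficiently large $L$. The blocks are independent, and $K\delta^{-1/K}\ge\log(1/\delta)$. ∎

The permitted range of $K$ includes Mehta's choice whenever $\delta\le1/50$.

One might still hope that $\kappa$-stability becomes useful when it is combined with moderate uniform stability, say of order $n^{-1/2}$. It does not.

**Corollary 2.** *Let $n\ge2$ and $1/n\le\gamma\le1$. There is a planar loss of the form (4) whose ERM is $34$-stable and has uniform stability $34\gamma$ at size $n$, while under some distribution $\Pr(\mathcal E(\hat f_n)\ge\gamma/40)\ge1/(4\gamma n)$.*

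*Proof.* Apply Theorem 1 and Lemma 3 with a prime $p\in(n/2,n]$ and $k=\lceil1/(2\gamma)\rceil$. ∎

Up to logarithmic factors, this leaves no room to improve on the smaller of (1) and the bound of Klochkov and Zhivotovskiy (2021).

**Remarks.** The construction also covers the penalized ERM of Koren and Levy, with $\frac12\|f\|^2$ added to the total loss. Replace $(a(z),1)$ in (4) by $2(a(z),1)$. The quadratic part of the penalized objective is then still minimized over $\mathcal F$ at $\sigma(\bar a_S)$, and the proofs of Lemmas 1–3 go through with other absolute constants.

Our results do not contradict Mehta's conjecture that ERM attains $O((d+\log(1/\delta))/n)$ when the Lipschitz constant and the diameter are held fixed. They show that a proof must use such regularity for more than establishing $\kappa$-stability.

## 6 One distribution for all sample sizes

The examples so far are stable at every sample size, but each is designed to fail at one size. The next example fails at all large sizes under a single distribution.

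**Theorem 3.** *There are a loss of the form (4) on the unit disc, with $32$-stable ERM, and a distribution $P$ such that*
$$\Pr\bigl(\mathcal E(\hat f_n)\ge1/2\bigr)\ge\frac1{17n}\quad\text{for all sufficiently large }n.$$
*Moreover, almost surely $\mathcal E(\hat f_n)\ge1/2$ for infinitely many $n$.*

By (1), the displayed probability is at most $64/n$, so its order is the largest possible. The second claim says that ERM can have expected excess risk at most $32/n$ under every distribution without being strongly consistent. By Lemma 5, the same is true of least squares over a convex class of $[1,3]$-valued functions, with response zero.

The proof is in Appendix B, and the idea is as follows. An outcome is an infinite sequence of independent symbols, and sample size $n$ uses a checksum of the $n$th symbols. These checksums are independent across $n$, and each vanishes with probability of order $1/n$. We write successive symbols into $a(z)$ at finer and finer scales. A trap for a later sample size is discarded if it could interfere with an earlier trap. The scales are chosen so that the running sample almost surely corresponds to only finitely many discarded traps.

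The planar loss in Theorem 3 is discontinuous at some boundary points. This is unavoidable, since a bounded loss that is continuous on a compact subset of $\mathbb R^d$ obeys the uniform strong law of large numbers.

## 7 Discussion and Open Problems

Mehta's analysis has two ingredients: an in-expectation bound obtained from stability, and a Bernstein condition obtained from exp-concavity. Our examples have both, under every distribution and at every sample size. They show that these ingredients give exactly Markov's inequality for ERM, and exactly a multiplicative $\log(1/\delta)$ for ConfidenceBoost. A better bound needs a further assumption or a different algorithm.

Two features of the examples may be removable. First, the least squares classes in Lemma 5 are misspecified. We do not know how heavy the tail of a stable least squares estimator can be when the regression function belongs to the class. Second, Theorem 1 uses exponentially many traps. It would be interesting to know whether Theorem 2(b) remains true for polytopes with polynomially many facets.

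## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. The one-inclusion graph algorithm is not always optimal. *COLT*, 2023.
- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS 20*, 2008.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
- M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 2008.
- S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 2014.
- P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*, 2016.
- A. Gonen and S. Shalev-Shwartz. Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. *JMLR*, 2018.
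- R. L. Graham and N. J. A. Sloane. Lower bounds for constant weight codes. *IEEE Transactions on Information Theory*, 1980.
- Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. *NeurIPS*, 2021.
- T. Koren and K. Levy. Fast rates for exp-concave empirical risk minimization. *NIPS*, 2015.
- N. A. Mehta. Fast rates with high probability in exp-concave statistical learning. *AISTATS*, 2017. arXiv:1605.01288.
- J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Distribution-free robust linear regression. *Mathematical Statistics and Learning*, 2021.
- N. Puchkin and N. Zhivotovskiy. Exploring local norms in exp-concave statistical learning. *COLT*, 2023.
- M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. *ALT*, 2025.

## A Proofs for Traps and Deviation Bounds (Sections 4 and 5)

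We first show that, for $\|b\|,\|b'\|\le1$,
$$\tfrac12\|b-b'\|\le\|\sigma(b)-\sigma(b')\|\le\|b-b'\|. \tag{8}$$
The upper bound holds because projection onto $\mathcal F$ is nonexpansive. For the lower bound, let $\theta$ be the angle between $(b,1)$ and $(b',1)$. Then
$$4\sin^2\theta\ge(1+\|b\|^2)(1+\|b'\|^2)-(1+\langle b,b'\rangle)^2\ge\|b-b'\|^2,$$
and the chord $\|\sigma(b)-\sigma(b')\|$ has length at least $\sin\theta$.

**Proof of Lemma 1.** If $f$ lies in the cap of $(c,r,V)$, then
$$\|f-\sigma(c)\|^2\le2-2\langle f,\sigma(c)\rangle<r^2/4. \tag{9}$$
By (8), a point lying in two caps would force $\|c-c'\|<r+r'$. So the caps are disjoint.

Fix $z$, put $u=(a(z),1)$, and let $h$ be the supremum of $h_t$ over the traps whose target set contains $z$. The function $h$ is convex, lower semicontinuous and $[0,1]$-valued. Hence $\ell=\|f-u\|^2+\gamma h^2$ is strongly convex, lower semicontinuous, and at most $(1+\sqrt2)^2+1<7$.

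The function $\sqrt\ell$ is the norm of a pair of nonnegative convex functions, so it is convex. Since $x\mapsto e^{-x^2/14}$ is concave and decreasing on $[0,\sqrt7]$, the function $e^{-\ell/14}$ is concave. Similarly, $\sqrt{1+\ell}$ is the norm of the pair $(\sqrt{1+\|f-u\|^2},\sqrt\gamma\,h)$. The first entry is positive and strictly convex, so $\sqrt{1+\ell}$ is strictly convex.

The empirical risk and the risk are strongly convex and lower semicontinuous, the latter by Fatou's lemma. Each therefore has a unique minimizer on the compact set $\mathcal F$. If all radii equal $r\le1/3$, then $h$ is $8/r^2$-Lipschitz, so $\ell$ has Lipschitz constant at most $5+16/r^2\le17/r^2$. ∎

**Proof of Lemma 2.** Let $f_0=\sigma(\bar a_S)$, the unique minimizer over $\mathcal F$ of the quadratic term in (5).

(a) Suppose that $h_t(\hat f_S)>0=h_t(f_0)$. Move a short distance from $\hat f_S$ toward $f_0$. The new point is still in the cap of $t$, and hence in no other cap. By convexity, $h_t$ does not increase and the quadratic term strictly decreases. This contradicts the optimality of $\hat f_S$. So $h_t(f_0)>0$, and (8) and (9) give $\|\bar a_S-c\|<r$.

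(b) By (8),
$$1-\langle f_0,\sigma(c)\rangle=\tfrac12\|f_0-\sigma(c)\|^2\le r^2/128,$$
so $h_t(f_0)\ge15/16$. Thus $f_0$ lies in the cap of $t$ and in no other. No sample point belongs to $V$, so the second term of (5) vanishes at $f_0$. It follows that $\hat f_S=f_0$.

Let $q(f)=\mathsf E\|f-(a(Z),1)\|^2$. This function is 5-Lipschitz on $\mathcal F$ and attains its minimum $q_{\min}$ at $\sigma(\mathsf E\,a(Z))$. The point $(1-r_{\max}^2/8)\,\sigma(\mathsf E\,a(Z))$ lies in no cap, so its risk is at most $q_{\min}+r_{\max}^2$. The risk of $f_0$ is at least $q_{\min}+(15/16)^2\gamma P(V)$, and $(15/16)^2\ge7/8$. ∎

**Proof of Lemma 4.** Draw the vectors $a(z)$ independently and uniformly from the unit ball of $\mathbb R^{d-1}$. If $v\in\mathbb R^p$ has a coordinate with $|v_y|\ge1/n$, then conditioning on all the vectors except $a(y)$ gives
$$\Pr\Bigl(\Bigl\|\sum_zv_za(z)\Bigr\|<x\Bigr)\le(nx)^{d-1}. \tag{10}$$
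Taking $v=(w-w')/n$ shows that (a) fails with probability at most $9^p(n\rho)^{d-1}=1/3$.

For (b), take $v=(w-w')/n-(e_z-e_{z'})/m$. The vectors $w$ and $w'$ differ in at least three coordinates, so they differ in a coordinate outside $\{z,z'\}$. Hence (10) applies. The probability that (b) fails for some $m\le4/\rho$ is at most
$$9^p\cdot\frac{4p^2}\rho\,(2nr)^{d-1}=9^p(n\rho)^{d-1}\Bigl(\frac{\rho}{4p^2}\Bigr)^{d-2}\le\frac13 .$$

Fix a map $a$ for which neither failure occurs. For $m>4/\rho$ we have $\|a(z)-a(z')\|/m<\rho/2$. In this range (b) follows from (a), because $\rho/2\ge2r$. ∎

**Proof of Theorem 2.** The upper bounds follow from (1)–(3) and the boundedness of the loss.

For the lower bounds, we use losses of the form (4) with $\gamma=1$ and finitely many outcomes and traps. In part (b) we take the planar version and apply Lemma 5. The class $\mathcal G$ is then a compact convex subset of $\mathbb R^{\mathcal Z}$. Representing the outcome $z$ by the pair $(e_z,0)$ gives a bounded least squares problem in any dimension $d\ge|\mathcal Z|$.

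*The confidence term.* Let $\mathcal Z=\{0,1\}$ and $a\equiv0$, with the single trap $(0,1/(4n),\{1\})$. This system is 1-sparse, so ERM is 32-stable. The Lipschitz constant is at most $272n^2\le n^{20}$. Give outcome 1 the probability $x=\frac12\min\{1,\log(1/\delta)/n\}$, and note that $x\ge1/(3n)$. The sample contains only zeros with probability $(1-x)^n>e^{-2xn}\ge\delta$. On this event, Lemma 2(b) gives
$$\mathcal E(\hat f_n)\ge\frac78x-\frac1{16n^2}\ge\frac34x=\frac38\min\Bigl\{1,\frac{\log(1/\delta)}n\Bigr\}. \tag{11}$$

*The main term.* Put $D=d\log L$ in part (a) and $D=d$ in part (b), and let $M=\min\{n,\kappa/\delta,D\}$. If $M<880$, then (11) is already at least $1/(4n)\ge M/(3520n)$.

Otherwise, Bertrand's postulate gives a prime $p\in(M/880,M/440]$. Apply Theorem 1 with
$$k=\min\{p,\lfloor(\kappa-28)/4\rfloor\}\ge\min\{p,\kappa/36\}.$$
Then ERM is $\kappa$-stable. In part (a), the Lipschitz constant is at most $n^{19}e^{22p/d}\le L^{19/20}L^{1/20}=L$. In part (b), there are $p\le d$ outcomes. The excess risk is at least $M/(17600n)$ with probability at least
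$$\frac k{2p}\ge\min\Bigl\{\frac12,\frac\kappa{72p}\Bigr\}>\delta.$$

The two examples together suffice, because
$$\min\{n,\kappa/\delta,D+\log(1/\delta)\}\le M+\min\{n,\log(1/\delta)\}. \qquad ∎$$

## B Proof for a Single Distribution (Section 6)

**Proof of Theorem 3.** Choose primes $p_n$ with $8(n+2)<p_n<16(n+2)$. Let $\mathcal Z=\prod_{n\ge1}\mathbb Z_{p_n}$, write $z^{(n)}$ for the $n$th coordinate of $z$, and let $P$ be the product of the uniform distributions. Take $d=2$ and $\gamma=1$.

*Step 1: the objects at level $n$.* We proceed by induction, starting from $\epsilon_1=r_0=1/2$. Given $\epsilon_n$, choose $a_n:\mathbb Z_{p_n}\to(0,\epsilon_n)$ so that the numbers $a_j(y)$, for $j\le n$ and $y\in\mathbb Z_{p_j}$, are linearly independent over $\mathbb Q$. A rational combination of these numbers has unique coefficients. We call the vector of coefficients of $(a_n(y))_y$ its *level-$n$ part*. Define
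$$b_n(z)=\sum_{j\le n}a_j(z^{(j)}),\qquad C_n=\Bigl\{\frac1n\sum_{i=1}^nb_n(z_i):\ \sum_{i=1}^nz_i^{(n)}\equiv0 \pmod{p_n}\Bigr\},$$
$$D_n=\Bigl\{\frac{b_n(z)-b_n(z')}m:\ z,z'\in\mathcal Z,\ m=1,2,\dots\Bigr\},\qquad H_n=C_n+D_n .$$
The set $C_n$ is finite. The set $D_n$ consists of $0$ and finitely many sequences tending to $0$. Thus $D_n$ and $H_n$ are compact, and $C_n\subset H_n$. The scales below satisfy $\epsilon_{j+1}\le\epsilon_j/2$, so $b_n$ takes values in $[0,1]$.

The level-$n$ part of $c\in C_n$ is $w_c/n$, where $w_c$ is the count vector of the $n$th coordinates of any sample defining $c$. Put $V_c=\{z:w_c(z^{(n)})=0\}$. Then $P(V_c)\ge1-n/p_n\ge7/8$.

We need two facts. The first is that
$$c,c'\in C_n\ \text{ and }\ c'-c\in D_n\quad\Longrightarrow\quad w_c=w_{c'}. \tag{12}$$
Indeed, comparing level-$n$ parts gives $w_{c'}-w_c=(n/m)(e_y-e_{y'})$ for some $y,y',m$. If $y\ne y'$, then $n/m$ is an integer between 1 and $n<p_n$. The two checksums would then differ, which is impossible.

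For the second fact, let $Z_1,Z_2,\dots$ be i.i.d. from $P$ and set $\bar b_{n,N}=\frac1N\sum_{i\le N}b_n(Z_i)$. We claim that
$$\mathsf E\,b_n(Z)\notin H_n,\qquad\text{and}\qquad\Pr(\bar b_{n,N}\in H_n)\le e^{6-N/2}\quad\text{for all }N>n. \tag{13}$$
The level-$n$ part of an element of $H_n$ has at most $n+2$ nonzero entries, while that of $\mathsf E\,b_n(Z)$ has $p_n$. This proves the first assertion.

Now suppose that $\bar b_{n,N}\in H_n$, and let $v$ be the count vector of $Z_1^{(n)},\dots,Z_N^{(n)}$. For some $c\in C_n$, we have $v(y)=(N/n)w_c(y)$ for all but at most two symbols $y$. Since $N>n$, each such count is either zero or at least 2. Hence at most $s=\lfloor\min\{n,N/2\}\rfloor+2$ distinct symbols occur. For $N\ge4$ we have $s\le N$ and $s/p_n\le e^{-2}$, so this event has probability at most
$$\binom{p_n}s\Bigl(\frac s{p_n}\Bigr)^N\le e^s\Bigl(\frac s{p_n}\Bigr)^{N-s}\le e^{3s-2N}\le e^{6-N/2}.$$
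For $N<4$ the bound in (13) is trivial.

*Step 2: the radius at level $n$.* Let $\theta_N=\max\{N^{-4},e^{6-N/2}\}$. Choose $r_n\in(0,r_{n-1}]$ so small that:

1. distinct points of $C_n$ are at least $2r_n$ apart;
2. $\operatorname{dist}(c'-c,D_n)\ge3r_n$ whenever $c,c'\in C_n$ and $w_c\ne w_{c'}$;
3. $\Pr(\operatorname{dist}(\bar b_{n,N},H_n)<4r_n)\le\theta_N$ for every $N>n$.

The first two requirements can be met by finiteness, compactness and (12). For the third, let $\zeta=\operatorname{dist}(\mathsf E\,b_n(Z),H_n)$, which is positive by (13). If $r_n\le\zeta/8$, Hoeffding's inequality bounds the probability by $2e^{-N\zeta^2/2}$. This is at most $N^{-4}$ beyond some $N_0$ that does not depend on $r_n$. For each of the finitely many $N$ with $n<N\le N_0$, the variable $\bar b_{n,N}$ takes finitely many values. For small enough $r_n$, the event in question therefore equals $\{\bar b_{n,N}\in H_n\}$, and (13) applies.

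Set $\epsilon_{n+1}=\min\{\epsilon_n/2,r_n/16\}$, which completes the induction. The limit $a=\lim_nb_n$ takes values in $[0,1]$, and
$$0\le b_N-b_n\le a-b_n\le r_n/8\qquad\text{for all }N\ge n. \tag{14}$$

*Step 3: the trap system.* Call $c\in C_N$ *retained* if $\operatorname{dist}(c,H_n)\ge3r_n$ for all $n<N$. Install the trap $(c,r_N,V_c)$ for each retained $c\in C_N$. Traps at the same level are separated as Definition 2 demands, by requirement 1. Traps at levels $n<N$ are separated because $C_n\subset H_n$ and $3r_n\ge r_n+r_N$.

Suppose that two leave-one-out subsamples of one sample enter traps with centers $c\in C_n$ and $c'\in C_N$, where $n\le N$. By (7) and (14),
$$\operatorname{dist}(c'-c,D_n)<r_n+r_N+r_n/8<3r_n .$$
If $N>n$, this contradicts the retention of $c'$. If $N=n$, requirement 2 gives $w_c=w_{c'}$, so the two target sets agree. The system is thus 1-sparse, and ERM is 32-stable by Lemma 3.

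*Step 4: the bad events.* Let $E_N$ be the event that $\sum_{i\le N}Z_i^{(N)}\equiv0\pmod{p_N}$. These events depend on different coordinates, so they are independent. Moreover, $\Pr(E_N)=1/p_N>1/(16(N+2))$.

Let $G_N$ be the event that $\operatorname{dist}(\bar b_{n,N},H_n)<4r_n$ for some $n<N$. By requirement 3, $\Pr(G_N)\le N\theta_N=O(N^{-3})$.

On $E_N\setminus G_N$, the point $c=\bar b_{N,N}$ belongs to $C_N$, and (14) shows that it is retained. By (14) again, the average of $a$ over $Z_1,\dots,Z_N$ is within $r_N/8$ of $c$. None of these $N$ points lies in $V_c$. Lemma 2(b) now gives
$$\mathcal E(\hat f_N)\ge\frac78\cdot\frac78-\frac14>\frac12 .$$

The first claim of the theorem follows from
$$\Pr(E_N\setminus G_N)\ge\frac1{16(N+2)}-O(N^{-3}).$$
By the two Borel–Cantelli lemmas, almost surely infinitely many of the $E_N$ occur and only finitely many of the $G_N$ occur. This proves the second claim. ∎
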